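# Accelerated Learning after a Change of Regressor at an Unknown Time: Sharp Limits for Linear Tuners

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum-based parameter updates reach Nesterov's $\mathcal O(1/t^2)$ rate by scheduling their gains from the first iteration. When an adversary chooses the regressors, the iteration at which a problem begins is unknown. In this paper we determine what this costs in noise-free linear regression. We consider *linear tuners*: gradient methods with data-independent scalar gains, which may follow any schedule and use unbounded memory. Let $h\ge1$ be nondecreasing with $h(t)=\mathcal O(t^{1/4})$. A linear tuner can keep its parameter error uniformly bounded and have normalized loss $\mathcal O(h(t)^2/t^2)$, $t$ steps after a regressor is switched on at an arbitrary time, if and only if $\int_1^\infty dt/(t\,h(t))<\infty$. In particular, no single such tuner achieves the $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ iteration count of Gaudio et al. for all $\epsilon$, while one more factor $(\log\log(1/\epsilon))^2$ suffices. Every admissible rate is attained by a constant-gain tuner with unbounded memory which, with the same gains, is stable for arbitrary regressors. We also find the exact leading constant for the cumulative parameter error. Finally, we give a time-varying variant of Nesterov's hard problem on which every method that stays in the span of its gradients, adaptive or not, loses a logarithmic factor in squared parameter error.

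## 1 Introduction

Momentum (Polyak, 1964; Nesterov, 1983) reduces the number of iterations needed to reach accuracy $\epsilon$ in least squares from order $1/\epsilon$ to the optimal order $1/\sqrt\epsilon$ (Nesterov, 2018). Methods that attain the optimal order for all $\epsilon$ at once use a schedule, and the schedule starts when the problem does.

In adaptive control and continual learning there is no such starting time. A direction in parameter space may receive no excitation for a long period and then become active. Gaudio et al. (2021) proposed a constant-gain higher order tuner for this setting, following Morse (1992). They proved stability for adversarial regressors and an iteration count of $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ for constant regressors. Their rate uses gains that depend on $\epsilon$. It also takes their gain $\gamma$ above $1/2$, whereas their stability theorems require $\gamma\le1/16$. Later work treated convex losses (Moreu and Annaswamy, 2020) and persistent excitation (Cui and Annaswamy, 2022).

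The closest results on what is possible without a schedule concern time-invariant methods. With finite memory and gains independent of $\epsilon$, these do not improve on the exponent of gradient descent (Arjevani and Shamir, 2016; Yarotsky and Velikanov, 2024). With infinite memory, they can multiply the exponent by any factor below two, under power-law spectral assumptions (Yarotsky, 2025). Recent anytime lower bounds address an unknown *stopping* time, for step size schedules (Tsai et al., 2026) and for the gradient norm (Vernimmen and Glineur, 2026). These results leave open whether some schedule, with enough memory, gives Nesterov's rate from every *starting* time.

**Table 1:** Iterations needed for normalized loss $\epsilon\|\theta_0-\theta^*\|^2$ after a regressor is switched on. Here $\ell=\log(1/\epsilon)$.

| Algorithm | Gains depend on | # Iterations | Time-varying regressor |
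|---|---|---|---|
| Normalized gradient descent | – | $\mathcal O(1/\epsilon)$ | Stable |
| Nesterov, scheduled | switch time | $\mathcal O(\epsilon^{-1/2})$ | No guarantee |
| Gaudio et al. (2021) | $\epsilon$ | $\mathcal O(\epsilon^{-1/2}\ell)$ | Stable for other gains |
| **Algorithm 1** | – | $\mathcal O(\epsilon^{-1/2}\ell\log^2\ell)$ | Stable |
| **Any linear tuner with uniformly bounded error** | – | $\mathcal O(\epsilon^{-1/2}\ell\log\ell)$ is impossible | |

This paper shows that no schedule does so, and finds the exact threshold. Table 1 compares the results. The lower bounds come from one observation: the responses of a tuner to switches at all times $0,\dots,n-1$ yield a factorization of the $n\times n$ prefix-sum matrix, whose trace norm is of order $n\log n$. The number of gradient evaluations bounds one factor, and the parameter error bounds the other. Bounding such factorizations by the trace norm is an idea from differential privacy (Li and Miklau, 2013; Henzinger et al., 2023). To our knowledge, its connection with gradient methods is new.

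The contributions are: (i) an integral test that characterizes the rates available to linear tuners with bounded parameter error, (ii) a constant-gain tuner that attains these rates after an arbitrary regressor history and is stable, (iii) the exact leading constant for the cumulative parameter error of linear tuners, and (iv) an example with a sharp lower bound for all methods that stay in the span of their gradients.

## 2 Problem setting

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Delta V_k=V_{k+1}-V_k$. Logarithms are natural unless marked.

We use the multiple-output form of the model of Gaudio et al. (2021). At step $k$ we receive a regressor $\phi_k\in\mathbb R^{N\times N_y}$ and an output $y_k=\phi_k^T\theta^*$. The estimate is $\theta_k$, and its error is $\tilde\theta_k=\theta_k-\theta^*$. With the usual normalization (Goodwin and Sin, 1984), let
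$$L_k(\theta)=\tfrac12\|\phi_k^T\theta-y_k\|^2,\qquad \mathcal N_k=1+\|\phi_k\|^2,\qquad \bar f_k=L_k/\mathcal N_k,\qquad \bar\phi_k=\phi_k/\sqrt{\mathcal N_k}.$$

A *single switch at time $\tau$* is a sequence with $\phi_k=0$ for $k<\tau$ and $\phi_k=\phi$ for $k\ge\tau$. Its normalized Hessian $H=\bar\phi\bar\phi^T$ has eigenvalues in $[0,1)$. Every value in this interval occurs for $N=N_y=1$.

**Definition 1.** An algorithm is a *linear tuner with $m$ gradients per step* if there are real numbers $a_{il}$ and $c_{ki}$, independent of the data, such that on every single switch
$$g_i=\nabla\bar f_{\lfloor i/m\rfloor}\Big(\theta_0-\sum_{l<i}a_{il}g_l\Big),\qquad \theta_k=\theta_0-\sum_{i<mk}c_{ki}g_i,\qquad i,k\ge0.\tag{1}$$
It is *time-invariant* if $a_{i+m,l+m}=a_{il}$ and $c_{k+1,i+m}=c_{ki}$.

The integer $m\ge1$ is fixed in all asymptotic statements. On a single switch,
$$\tilde\theta_k=P_{k\tau}(H)\,\tilde\theta_0\qquad(k\ge\tau),\tag{2}$$
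where $P_{k\tau}$ is a polynomial of degree at most $m(k-\tau)$ with $P_{k\tau}(0)=1$.

**Remark 1.** Definition 1 covers arbitrary step size and momentum schedules, averaging, prescheduled restarts, and regularization toward $\theta_0$. The tuner of Gaudio et al. (2021), with both of its states initialized at $\theta_0$, is a linear tuner with $m=2$. A method with data-dependent gains can restart when it sees a lone switch. Section 6 treats such methods on a problem with many switches. Matrix gains, as in recursive least squares, are outside all of our lower bounds.

## 3 An algorithm based on a higher order tuner

We first describe the tuner in continuous time, where its stability is visible, and then discretize it.

### 3.1 Continuous time higher order tuner

For $j\in\{0,1,2,\dots\}\cup\{\infty\}$ let $b_j=2^{-j}$, with $b_\infty=0$. Choose weights satisfying
$$w_j\ge0,\qquad w_\infty=\tfrac14,\qquad \sum_{j<\infty}w_j\le\tfrac14.\tag{3}$$
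Filters of weight zero are omitted. Consider
$$\dot\theta=-\bar\phi(t)\sum_jw_j\vartheta^j,\qquad \dot\vartheta^j=-b_j\vartheta^j+\bar\phi(t)^T\tilde\theta.\tag{4}$$
The states $\vartheta^j\in\mathbb R^{N_y}$ filter the output error. The regressor therefore cancels from the derivative of $\|\tilde\theta\|^2+\sum_jw_j\|\vartheta^j\|^2$. Filter $j$ damps oscillations whose period is about $2^j$, so (3) divides a fixed amount of damping among the time scales.

The ingredients are known. Passing the output error through a positive real filter is classical in adaptive control (Narendra and Annaswamy, 2005). Banks of momentum filters appear in Lucas et al. (2019) and Yarotsky (2025).

### 3.2 Discretization of the continuous time tuner

We use a prediction step followed by a correction, as in the primal-dual methods of Loris and Verhoeven (2011) and Drori et al. (2015). Put $\rho_j=1/(1+b_j)\in[\frac12,1]$ and $\alpha=\sum_jw_j\rho_j\in[\frac14,\frac12]$.

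> **Algorithm 1: Filter bank higher order tuner**
>
> 1. **Input:** $\theta_0$ and weights satisfying (3). Set $\vartheta_0^j=0$.
> 2. **For** $k=0,1,2,\dots$, receive $\phi_k,y_k$ and perform lines 3–6.
> 3. $\nu_k\leftarrow\theta_k-\bar\phi_k\sum_jw_j\rho_j\vartheta_k^j$
> 4. $e_k\leftarrow(\phi_k^T\nu_k-y_k)/\sqrt{\mathcal N_k}$
> 5. $\theta_{k+1}\leftarrow\nu_k-\alpha\bar\phi_ke_k$
> 6. $\vartheta_{k+1}^j\leftarrow\rho_j(\vartheta_k^j+e_k)$ for every $j$

The sum in line 3 equals $\sum_{i<k}\big(\sum_jw_j\rho_j^{k-i+1}\big)e_i$. It is thus a finite convolution even when there are infinitely many filters. On a single switch, $\bar\phi_ke_i=\nabla\bar f_i(\nu_i)$ for all $i\le k$. These two identities give the following proposition.

**Proposition 1.** *Algorithm 1 is a time-invariant linear tuner with one gradient per step.*

## 4 Stability and asymptotic convergence

This section states the stability result, which holds for every choice of weights in (3). The proof is in Appendix B.

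**Theorem 1.** *For Algorithm 1 and any regressor sequence, the function*
$$V_k=\|\tilde\theta_k\|^2+\sum_jw_j\rho_j\|\vartheta_k^j\|^2$$
*satisfies $\Delta V_k\le-\frac14\bar f_k(\theta_k)$. Hence $\|\tilde\theta_k\|\le\|\tilde\theta_0\|$ and $\sum_k\bar f_k(\theta_k)\le4\|\tilde\theta_0\|^2$. If the regressors are bounded, then $L_k(\theta_k)\to0$.*

## 5 Non-asymptotic accelerated convergence rates after a change of regressor

This section gives the rate of Algorithm 1 and then the matching lower bounds. The proofs are in Appendix C. The upper bound allows any regressor history, while the lower bounds use only scalar single switches.

**Theorem 2.** *Let $t\ge1$ and $\phi_\tau=\dots=\phi_{\tau+t}$, with arbitrary regressors before $\tau$. If $\underline w(t)=\min\{w_j:2^j\le t\}$ is positive, then Algorithm 1 satisfies*
$$\bar f_{\tau+t}(\theta_{\tau+t})\le\Big(\frac{2500}{t\,\underline w(t)}\Big)^2\|\tilde\theta_0\|^2 .$$

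The constant is not optimized. The overhead $1/\underline w(t)$ must grow because the weights are summable. The main theorem shows that the same summability constraint binds every linear tuner with bounded error.

**Theorem 3.** *Let $h:[1,\infty)\to[1,\infty)$ be nondecreasing with $h(t)=\mathcal O(t^{1/4})$. Consider the guarantee*
$$\|\tilde\theta_{\tau+t}\|\le K\|\tilde\theta_0\|,\qquad \bar f_{\tau+t}(\theta_{\tau+t})\le K\,\frac{h(t)^2}{t^2}\|\tilde\theta_0\|^2\qquad(\tau\ge0,\ t\ge1),\tag{5}$$
*where $K$ is independent of $\tau$, $t$ and the data. The following are equivalent.*

*(a) $\displaystyle\int_1^\infty\frac{dt}{t\,h(t)}<\infty$.*

*(b) Some linear tuner with $m$ gradients per step satisfies (5) on all single switches at time $\tau$.*

*(c) For some weights, Algorithm 1 satisfies (5) whenever $\phi_\tau=\dots=\phi_{\tau+t}$.*

**Remark 2.** The choice $h(t)\sim\log t\,\log\log t$ fails the test and $h(t)\sim\log t\,(\log\log t)^2$ passes it. This gives the last two rows of Table 1. For a time-invariant tuner, the guarantee at $\tau=0$ implies the guarantee on all single switches. Theorem 3 therefore also identifies the rates of time-invariant methods with bounded error on constant regressors. It concerns one tuner serving all accuracies, and gives no lower bound for gains tuned to one preassigned $\epsilon$.

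On a known horizon $n$, take $J=\lfloor\log_2n\rfloor+1$ and $w_j=1/(4J)$ for $j<J$. Theorem 2 then gives an overhead of $\mathcal O(\log n)$ with $J+1$ filters. This order is optimal for bounded error.

**Theorem 4.** *Let $n\ge2$ and $h,K>0$. Suppose a linear tuner satisfies $2\bar f_{\tau+t}(\theta_{\tau+t})\le h^2t^{-2}\|\tilde\theta_0\|^2$ and $\|\tilde\theta_{\tau+t}\|\le K\|\tilde\theta_0\|$ on all single switches, for $0\le\tau<\tau+t<n$. Then*
$$1+2Kh\,(1+\log n)\ \ge\ \frac{\log^2n}{\pi^2(2m+1)}.$$
*The first hypothesis alone implies the second with $K=\frac\pi2(2m+1)h$. Thus $h=\Omega(\log n)$ for fixed $K$, and $h=\Omega(\sqrt{\log n})$ with no assumption on the parameter error.*

In particular, no linear tuner has Nesterov's rate uniformly over the switch time. We do not know whether $\sqrt{\log n}$ can be raised to $\log n$ in the last statement.

For the cumulative error we obtain the exact constant, with no separate boundedness assumption. Let $\Gamma_m(\kappa)$ be the infimum of the numbers $\Gamma$ for which some linear tuner satisfies
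$$\sum_{k\ge\tau}\|\tilde\theta_k\|^2\le\frac{\Gamma}{\sqrt{\lambda_{\min}(H)}}\,\|\tilde\theta_0\|^2\tag{6}$$
on every single switch with $\lambda_{\min}(H)\ge1/\kappa$.

**Theorem 5.** *As $\kappa\to\infty$,*
$$\Gamma_m(\kappa)=(1+o(1))\,\frac{\log\kappa}{8\pi m}.$$
*Time-invariant tuners attain this asymptotic value.*

**Remark 3.** If either $\tau$ or $\lambda_{\min}(H)$ is known, (6) holds with an absolute constant (Appendix C.6). Theorem 5 is the price of knowing neither, and scheduling does not improve even its leading constant. Algorithm 1 attains the order $\log\kappa$. We do not claim adversarial stability for the tuner that attains the constant.

## 6 A time-varying variant of Nesterov's smooth convex function

We now give one problem on which data-dependent scalar gains also lose a logarithm. Fix $n\ge2$ and let $H_\circ$ be the $mn\times mn$ matrix
$$H_\circ=\frac14\begin{bmatrix}2&-\sqrt2&&\\-\sqrt2&2&-1&\\&-1&2&\ddots\\&&\ddots&\ddots\end{bmatrix}.$$
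This is Nesterov's tridiagonal matrix with its first off-diagonal pair changed, and $0\prec H_\circ\prec I$.

The parameter has $n$ blocks of length $mn$, indexed by $\tau=0,\dots,n-1$. Let $\theta_0=0$, and let each block of $\theta^*$ be the first coordinate vector. The regressor $\phi_k$ is block diagonal. Its block $\tau$ is $\big(H_\circ/(1-\|H_\circ\|)\big)^{1/2}$ if $\tau\le k$, and zero otherwise. Thus one new task, with normalized Hessian $H_\circ$, arrives at each step.

A *span method* evaluates $m$ gradients of $\bar f_k$ at step $k$. Each query lies in $\theta_0$ plus the span of the earlier gradients. The estimate $\theta_k$ lies in $\theta_0$ plus the span of the gradients from steps before $k$. The coefficients may depend on the data in any way. This includes line searches and adaptive restarts (O'Donoghue and Candès, 2015).

**Theorem 6.** *On this problem, as $n\to\infty$,*
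$$\inf_{\text{span methods}}\ \frac1n\sum_{k<n}\operatorname{dist}\big(\theta_k,\arg\min L_k\big)^2=(1+o(1))\,\frac{\log^2n}{2\pi^2m}.$$
*Time-invariant linear tuners attain this asymptotic value. If each block may use its own coefficients, the infimum is $(1+o(1))\log n/(2m)$.*

The second value is what Nesterov's argument, that each gradient reveals one coordinate per block, gives for this problem. The true value is larger by a factor $(1+o(1))\pi^{-2}\log n$. The proof is in Appendix D.

## References

- Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016. arXiv:1605.03529.
- Y. Cui and A. M. Annaswamy. Accelerated performance and accelerated learning with discrete-time high-order tuners. arXiv:2203.16438, 2022.
- Y. Drori, S. Sabach, and M. Teboulle. A simple algorithm for a class of nonsmooth convex–concave saddle-point problems. *Operations Research Letters*, 43, 2015.
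- J. E. Gaudio, A. M. Annaswamy, J. M. Moreu, M. A. Bolender, and T. E. Gibson. Accelerated learning with robustness to adversarial regressors. *L4DC*, 2021. arXiv:2005.01529.
- G. C. Goodwin and K. S. Sin. *Adaptive Filtering Prediction and Control*. Prentice Hall, 1984.
- M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. *SODA*, 2023.
- R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
- C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*, 2013.
- I. Loris and C. Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. *Inverse Problems*, 27, 2011.
- J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.
- J. M. Moreu and A. M. Annaswamy. A stable high-order tuner for general convex functions. arXiv:2011.09996, 2020.
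- A. S. Morse. High-order parameter tuners for the adaptive control of linear and nonlinear systems. In *Systems, Models and Feedback*. Birkhäuser, 1992.
- K. S. Narendra and A. M. Annaswamy. *Stable Adaptive Systems*. Dover, 2005.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics*, 15, 2015.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.
- C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
- P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.
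- P. Vernimmen and F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.
- D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
- D. Yarotsky and M. Velikanov. SGD with memory: Fundamental properties and stochastic acceleration. arXiv:2410.04228, 2024.

# Appendix

**Organization of the appendix.** Appendix A collects standard facts and proves a trace inequality for matrix polynomials. Appendix B proves stability. Appendix C proves the results of Section 5, and Appendix D treats the example of Section 6.

## A Preliminaries

### A.1 Definitions and standard facts

Let $\mu$ be the arcsine law on $[0,1]$, with density $1/(\pi\sqrt{\lambda(1-\lambda)})$. It is the law of $\lambda=\sin^2(\pi x/2)$ for $x$ uniform on $[0,1]$, and $x\le\sqrt\lambda\le2x$. For $0\le\omega\le1$ and $\kappa\ge1$,
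$$\mu([0,\omega^2])\le\omega,\qquad \int_{1/\kappa}^1\frac{d\mu}{\sqrt\lambda}=\frac1\pi\log\frac{1+\sqrt{1-1/\kappa}}{1-\sqrt{1-1/\kappa}}\le\frac{\log4\kappa}{\pi}.\tag{7}$$

Write $s_1\ge s_2\ge\cdots$ for singular values. For square matrices we use the following facts (Horn and Johnson, 1991, Section 3.3):
$$s_{2i-1}(GX)\le s_i(G)s_i(X),\qquad s_{i+\operatorname{rank}E}(M+E)\le s_i(M),\qquad \sum_is_i(GX)\le\|G\|_F\|X\|_F.\tag{8}$$

Let $S$ be the $n\times n$ prefix-sum matrix, with $S_{k\tau}=1$ for $k\ge\tau$ and zero otherwise. Then $(SS^T)^{-1}$ is tridiagonal with rows $(-1,2,-1)$ and last diagonal entry $1$. Its eigenvectors are $(\sin l\varphi_i)_{l=1}^n$, where $\varphi_i=(2i-1)\pi/(2n+1)$. Hence
$$s_i(S)=\frac1{2\sin(\varphi_i/2)}\ge\frac n{\pi i}.\tag{9}$$

### A.2 A trace inequality for matrix polynomials

Vector functions on the unit circle carry the $L^2$ inner product for normalized arc length. The first lemma is a standard fact about lossless systems (see Vaidyanathan, 1993, for the theory). We include its proof.

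**Lemma 1.** *Let $\mathcal M$ be a finite-dimensional space of vector polynomials that is invariant under $f\mapsto(f(z)-f(0))/z$. Every orthonormal basis $(f_i)$ of $\mathcal M$ satisfies $\sum_i\|f_i(z)\|^2=\dim\mathcal M$ for $|z|=1$.*

*Proof.* Let $F(z)$ have columns $f_i(z)$. Then $F(z)=F(0)+zF(z)R$ for a matrix $R$, which is nilpotent because the map lowers degrees. The two terms are orthogonal, so $I=F(0)^*F(0)+R^*R$.

Put $W=I-zR$. For $|z|=1$ we have $I-R^*R=W+W^*-W^*W$. Since $F(z)=F(0)W^{-1}$,
$$F(z)^*F(z)=W^{-1}+(W^{-1})^*-I.$$
All eigenvalues of $W$ equal $1$, so the trace is $\dim\mathcal M$. ∎

The next lemma extends Nikolskii's inequality for scalar trigonometric polynomials.

**Lemma 2.** *Let $P(\lambda)=P(0)-\lambda C(I+\lambda A)^{-1}B$ be a real $r\times r$ matrix polynomial, with $A$ nilpotent of size $q\times q$ and $P(0)$ invertible. Then $Y=\int P^TP\,d\mu$ is positive definite, and*
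$$\|P(\lambda)Y^{-1/2}\|_F^2\le r+2q\qquad(0\le\lambda\le1).$$

*Proof.* If $x^TYx=0$, then $P(\lambda)x$ vanishes identically, so $x=0$.

Put $z=e^{i\varphi}$ and $\lambda=\sin^2(\varphi/2)$. For a small scalar $a$ let
$$\beta=\sqrt{1+a},\qquad \varrho(a)=\frac{\beta-1}{\beta+1},\qquad u(a)=\frac1{\beta(1+\beta)^2}.$$
The Poisson kernel formula gives $(1+a\lambda)^{-1}=\beta^{-1}\sum_{l\in\mathbb Z}\varrho^{|l|}z^l$. Hence, for $l\ge1$, the coefficient of $z^{\pm l}$ in $-\lambda/(1+a\lambda)$ is $u(a)\varrho(a)^{l-1}$. This is an identity of power series in $a$, so we may substitute $A$. We obtain
$$P(\lambda)=F_0+zQ(z)B+z^{-1}Q(z^{-1})B,\qquad Q(z)=C\,u(A)\big(I-z\varrho(A)\big)^{-1},$$
with $F_0$ constant. Since $\varrho(0)=0$, the matrix $\varrho(A)$ is nilpotent and $Q$ is a polynomial.

The space $\mathcal M=\{Q(z)x:x\in\mathbb C^q\}$ has dimension at most $q$. It satisfies the hypothesis of Lemma 1 because $(Q(z)-Q(0))/z=Q(z)\varrho(A)$. The columns of $P$ lie in the orthogonal sum
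$$\mathbb C^r\ \oplus\ \{zf(z):f\in\mathcal M\}\ \oplus\ \{z^{-1}f(z^{-1}):f\in\mathcal M\}.$$
By Lemma 1, the squared norms at $z$ of an orthonormal basis of this sum add up to $r+2\dim\mathcal M$. This total does not depend on the basis. The columns of $PY^{-1/2}$ are orthonormal and extend to such a basis. ∎

## B Stability proof

**Proof of Theorem 1.** Let $p=\sum_jw_j\rho_j\vartheta_k^j$ and $\tilde\nu=\nu_k-\theta^*$, so that $e_k=\bar\phi_k^T\tilde\nu$. Lines 3, 5 and 6 of Algorithm 1 give
$$\begin{aligned}
\|\tilde\theta_k\|^2&=\|\tilde\nu\|^2+2e_k^Tp+\|\bar\phi_kp\|^2,\\
\|\tilde\theta_{k+1}\|^2&=\|\tilde\nu\|^2-2\alpha\|e_k\|^2+\alpha^2\|\bar\phi_ke_k\|^2,\\
\sum_jw_j\rho_j\big(\|\vartheta^j_{k+1}\|^2-\|\vartheta_k^j\|^2\big)&\le2e_k^Tp+\alpha\|e_k\|^2.
\end{aligned}$$
Since $\|\bar\phi_k\|\le1$ and $\alpha(1-\alpha)\ge3/16$,
$$\Delta V_k\le-\tfrac3{16}\|e_k\|^2-\|\bar\phi_kp\|^2.$$
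By Cauchy–Schwarz,
$$2\bar f_k(\theta_k)=\|\bar\phi_k^T\tilde\theta_k\|^2\le\big(\|e_k\|+\|\bar\phi_kp\|\big)^2\le-\tfrac{19}3\Delta V_k.$$
This proves the increment bound. The other claims follow by summation, since $V_0=\|\tilde\theta_0\|^2$. ∎

## C Non-asymptotic convergence rate proofs

### C.1 Rate of the filter bank tuner

**Proof of Theorem 2.**

*Step 1: reduction to one singular value.* Fix a pair of singular vectors of $\bar\phi_\tau$ with singular value $\sqrt\lambda>0$. Let $x_i$ be the corresponding component of $\tilde\theta_{\tau+i}$. Let $z_i^j$ be $\sqrt{1-\alpha\lambda}$ times the corresponding component of $\vartheta^j_{\tau+i}$. Put $\omega^2=\lambda/(1-\alpha\lambda)\in[\lambda,2\lambda]$.

Algorithm 1 gives
$$\theta_{k+1}-\theta_k=-\bar\phi_k\sum_jw_j\vartheta^j_{k+1},\qquad \vartheta^j_{k+1}-\vartheta^j_k=-b_j\vartheta^j_{k+1}+e_k.$$
By line 5, the component of $e_{\tau+i}$ is $\sqrt\lambda\,x_{i+1}/(1-\alpha\lambda)$. So $(x_i,z_i)$ follows the implicit Euler scheme, with unit step, for
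$$\dot x=-\omega\sum_jw_jz^j,\qquad \dot z^j=-b_jz^j+\omega x.$$
The generator $\mathcal A$ of this system is bounded and dissipative for the squared norm $x^2+\sum_jw_j(z^j)^2$. Let $\mathcal E$ be the initial value of this squared norm, and let $x(r)$ be the continuous solution with the same initial state. Then $|x(r)|\le\sqrt{\mathcal E}$. The integral formula for $(I-\mathcal A)^{-t}$ gives
$$x_t=\int_0^\infty x(r)\,\frac{r^{t-1}e^{-r}}{(t-1)!}\,dr.\tag{10}$$

Let $j_0$ satisfy $2^{-j_0-1}<\sqrt\lambda\le2^{-j_0}$, and suppose $w_{j_0}>0$. Steps 2 and 3 prove that
$$|x(r)|\le\frac{1240\sqrt{\mathcal E}}{w_{j_0}\,\omega r}.\tag{11}$$
By linearity we may take $\mathcal E=1$.

*Step 2: the Laplace transform.* We have $\hat x=U/D$, where
$$U(s)=sx_0-\omega\sum_jw_jz_0^j\frac s{s+b_j},\qquad D(s)=s^2+\omega^2\sum_jw_j\frac s{s+b_j}.$$
The function $D$ is continuous on $\operatorname{Re}s\ge0$. It has no zero there, because $D(0)=\omega^2/4$ and $\operatorname{Re}(D(s)/s)>0$ for $s\ne0$. Hence $|D(s)|/(1+|s|^2)$ is bounded below on that half-plane.

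Let
$$\gamma(\xi)=\sum_{j<\infty}w_j(1+|z_0^j|)\frac{b_j}{\xi^2+b_j^2}.$$
Since $\sum_jw_j|z_0^j|\le1$, we have $\int_{\mathbb R}\gamma\le2\pi$ and $\gamma(\xi)\le1/|\xi|$. For $\operatorname{Re}s\ge0$ and $\xi=\operatorname{Im}s\ne0$,
$$|U|\le|s|+\omega,\qquad |U'|\le1+\omega\gamma,\qquad |D|\le|s|^2+\omega^2,\qquad |D'|\le2|s|+\omega^2\gamma.$$
Therefore
$$|\hat x'(s)|\le\frac{5(|s|^2+\omega^2)(1+\omega\gamma(\xi))}{|D(s)|^2}.\tag{12}$$
The function $\hat x'$ is the transform of $-rx(r)$. Invert it on a line $\operatorname{Re}s=\sigma>0$ and let $\sigma\downarrow0$. Dominated convergence gives
$$r|x(r)|\le\frac1{2\pi}\int_{\mathbb R}|\hat x'(i\xi)|\,d\xi.\tag{13}$$

*Step 3: the resonance.* Write $D(i\xi)=-\xi^2+\omega^2u(\xi)+i\omega^2v(\xi)$, where
$$u=\sum_j\frac{w_j\xi^2}{\xi^2+b_j^2}\in[\tfrac14,\tfrac12],\qquad 0\le\xi u'\le\tfrac18,\qquad v=\sum_j\frac{w_j\xi b_j}{\xi^2+b_j^2}.$$
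If $|\xi|\notin[\omega/3,\omega]$, then $|\operatorname{Re}D|\ge(\xi^2+\omega^2)/8$. By (12), this region contributes at most $960\pi/\omega$ to the integral in (13).

If $\xi\in[\omega/3,\omega]$, then $\xi/b_{j_0}\in[1/6,\sqrt2]$, so $v\ge\zeta:=w_{j_0}/7$. Also, $\xi^2-\omega^2u$ has derivative at least $2\omega/3-3\omega/8\ge\omega/4$. Taking it as the variable of integration gives
$$\int_{\omega/3}^{\omega}\frac{d\xi}{|D|^2}\le\frac4\omega\cdot\frac\pi{\zeta\omega^2}.$$
The numerator in (12) is at most $40\omega^2$ here. This interval and its mirror image thus contribute at most $320\pi/(\zeta\omega)$. Hence $r|x(r)|\le(480+1120/w_{j_0})/\omega$. This implies (11), because $w_{j_0}\le1/4$.

*Step 4: conclusion.* By (10) and (11),
$$|x_t|\le\sqrt{\mathcal E}\quad(t\ge1),\qquad \sqrt\lambda\,|x_t|\le\frac{2480\sqrt{\mathcal E}}{w_{j_0}t}\quad(t\ge2).\tag{14}$$
If $\sqrt\lambda\le1/t$, use the first bound. Otherwise $t\ge2$ and $2^{j_0}<t$, and we use the second. In both cases $\lambda x_t^2\le\big(2500/(t\underline w(t))\big)^2\mathcal E$.

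Since $\rho_j\ge1/2$, the values $\mathcal E$ over all singular pairs sum to at most $2V_\tau\le2\|\tilde\theta_0\|^2$. The normalized loss is the sum of the terms $\frac12\lambda x_t^2$. ∎

### C.2 Factorization of the prefix-sum matrix

Fix a linear tuner and a horizon $n$. Let $P(\lambda)$ be the $n\times n$ matrix with entries $P_{k\tau}(\lambda)$ from (2) for $0\le\tau\le k<n$, and zero above the diagonal.

**Lemma 3.** *Let $1\le r\le n$, $\Sigma=\operatorname{diag}(s_1(S),\dots,s_r(S))$ and $d=r+2mn$. There is a matrix $G$ with $\|G\|_F^2\le d$ that has the following property. For every $\omega\in[0,1]$ and $\eta\in(0,1)$, we can write $\Sigma=GX+E$ with*
$$\|X\|_F^2\le\frac1{1-\eta}\int_{\omega^2}^1\|P\|_F^2\,d\mu,\qquad \operatorname{rank}E\le\frac{\omega d}\eta.$$

*Proof.* Let $A=(a_{il})$ and $C=(c_{ki})$, with $i,l<mn$ and $k<n$. The matrix $A$ is strictly lower triangular. Let $B_{i\tau}=1$ if $i\ge m\tau$, and zero otherwise.

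Consider a scalar switch at time $\tau$ with $H=\lambda$ and $\tilde\theta_0=1$. The gradients before step $\tau$ vanish. By (1), the vector $g$ of all gradients therefore satisfies $g=\lambda(B_{\cdot\tau}-Ag)$. Hence
$$P(\lambda)=S-\lambda C(I+\lambda A)^{-1}B.$$
The same $mn\times mn$ matrix $A$ serves all $n$ switch times.

Let $U$ and $V$ contain the first $r$ left and right singular vectors of $S$, and put $\hat P=U^TPV$. Then $\hat P(0)=\Sigma$ and $\|\hat P\|_F\le\|P\|_F$. Let $Y=\int\hat P^T\hat P\,d\mu$ and $G=\Sigma Y^{-1/2}$. Lemma 2 at $\lambda=0$ gives $\|G\|_F^2\le d$.

Now put
$$R=Y^{-1/2}\Big(\int_0^{\omega^2}\hat P^T\hat P\,d\mu\Big)Y^{-1/2}.$$
Then $0\preceq R\preceq I$, and $\operatorname{tr}R\le\omega d$ by Lemma 2 and (7). Let $\Pi$ be the spectral projector of $R$ for $[0,\eta]$. Then $\operatorname{rank}(I-\Pi)\le\omega d/\eta$ and $(1-\eta)\Pi\preceq I-R$.

Take $X=\Pi Y^{1/2}$ and $E=G(I-\Pi)Y^{1/2}$. Then $GX+E=\Sigma$, and
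$$(1-\eta)\|X\|_F^2\le\operatorname{tr}\big(Y^{1/2}(I-R)Y^{1/2}\big)=\int_{\omega^2}^1\|\hat P\|_F^2\,d\mu.\qquad∎$$

Take $\omega=0$, let $\eta\downarrow0$, and apply (8) and (9). For every linear tuner and every $1\le r\le n$,
$$\frac1n\int\|P\|_F^2\,d\mu\ \ge\ \frac{\log^2r}{\pi^2(2m+r/n)}.\tag{15}$$

### C.3 The integral test

**Proof of Theorem 3.**

*(a) implies (c).* Since $h$ is nondecreasing, $Z=\sum_{j\ge0}1/h(2^j)$ is finite. Take $w_j=1/(4Zh(2^j))$ for $j<\infty$. Then $\underline w(t)\ge1/(4Zh(t))$, and Theorems 1 and 2 give (5).

*(c) implies (b).* This follows from Proposition 1, since additional gradients can be ignored.

*(b) implies (a).* Below, $K_1,K_2,K_3$ are positive constants depending only on $K$, $h$ and $m$. By (5),
$$P_{\tau+t,\tau}(\lambda)^2\le K_1\min\Big\{1,\frac{h(t)^2}{\lambda t^2}\Big\}.$$
Integrating with $x\le\sqrt\lambda\le2x$ from Appendix A.1 gives
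$$\int_{\omega^2}^1P_{\tau+t,\tau}^2\,d\mu\le2K_1\min\Big\{\frac{h(t)}t,\ \frac{h(t)^2}{\omega t^2}\Big\}.$$
Use the first bound for $t\le\omega^{-2}$ and the second for $t>\omega^{-2}$. The latter terms sum to $\mathcal O(1)$ because $h(t)^2=\mathcal O(\sqrt t)$. Hence, for all $n$ and $0<\omega\le1/e$,
$$\int_{\omega^2}^1\|P\|_F^2\,d\mu\le K_2\,n\,h(\omega^{-2})\log(1/\omega).\tag{16}$$

Let $\omega_l=\exp(-2^l)$ and $M=4m+4$. Choose $l_0\ge1$ with $\omega_{l_0-1}\le1/M$, and fix any $l_1\ge l_0$. The index sets
$$I_l=\{i:\ \omega_ln<i\le\omega_{l-1}n\},\qquad l_0\le l\le l_1,$$
are disjoint. As $n\to\infty$, the sum $\sum_{i\in I_l}1/i$ tends to $2^{l-1}$. Take $n$ so large that each of these sums is at least $2^{l-2}$.

Apply Lemma 3 with $r=n$, $\eta=1/2$ and $\omega=\omega_l$. This gives $\Sigma=GX_l+E_l$, with the same $G$ for every $l$. For $i\in I_l$ we have $\operatorname{rank}E_l\le(4m+2)i$ and $Mi\le n$. So (8) and (9) give
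$$\frac n{\pi Mi}\le s_{Mi}(\Sigma)\le s_{2i-1}(GX_l)\le s_i(G)\,s_i(X_l).$$
Sum over $I_l$ and use Cauchy–Schwarz and (16):
$$\Big(\frac{n2^{l-2}}{\pi M}\Big)^2\le\Big(\sum_{i\in I_l}s_i(G)^2\Big)\cdot2K_2\,n\,2^l\,h\big(e^{2^{l+1}}\big).$$
The sets $I_l$ are disjoint and $\|G\|_F^2\le(2m+1)n$. Therefore
$$\sum_{l=l_0}^{l_1}\frac{2^l}{h(e^{2^{l+1}})}\le K_3,$$
with $K_3$ independent of $l_1$. The integral of $1/(th(t))$ over $[e^{2^{l+1}},e^{2^{l+2}}]$ is at most $2^{l+1}/h(e^{2^{l+1}})$. This proves (a). ∎

### C.4 Finite horizon

**Proof of Theorem 4.** For $t\ge1$,
$$\int P_{\tau+t,\tau}^2\,d\mu\le\int_0^\infty\min\Big\{K^2,\frac{h^2}{t^2x^2}\Big\}dx=\frac{2Kh}t.$$
Also $P_{\tau\tau}=1$. The left side of (15) is thus at most $1+2Kh(1+\log n)$. Taking $r=n$ gives the inequality.

For the second claim, consider $T(\varphi)=\sin\varphi\,P_{\tau+t,\tau}(\sin^2\varphi)$. It is a trigonometric polynomial of degree at most $2mt+1$, with $T(0)=0$ and $|T|\le h/t$. Bernstein's inequality $\max|T'|\le(\deg T)\max|T|$ gives, on $[0,\pi/2]$,
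$$|T(\varphi)|\le(2m+1)h\varphi\le\tfrac\pi2(2m+1)h\sin\varphi.\qquad∎$$

### C.5 The exact constant

**Proof of Theorem 5.** By the spectral theorem, (6) is equivalent to
$$\sum_{k\ge\tau}P_{k\tau}(\lambda)^2\le\Gamma/\sqrt\lambda\qquad\text{for all }\tau\ge0,\ \lambda\in[1/\kappa,1).$$
Fix $\eta\in(0,1/4)$ and let $\kappa$ be large.

*Lower bound.* Apply Lemma 3 with $r=\lceil\eta n\rceil$ and $\omega=\kappa^{-1/2}$. By (7), (8) and (9),
$$\frac n\pi\log\frac{r+1}{\operatorname{rank}E+1}\le\sum_{i>\operatorname{rank}E}s_i(\Sigma)\le\Big(d\cdot\frac{n\Gamma\log4\kappa}{\pi(1-\eta)}\Big)^{1/2}.$$
Here $\operatorname{rank}E\le(2m+1)n/(\eta\sqrt\kappa)$, and $d/n\to2m+\eta$ as $n\to\infty$. In the limit,
$$\Gamma\ge\frac{1-\eta}{\pi(2m+\eta)\log4\kappa}\,\log^2\frac{\eta^2\sqrt\kappa}{2m+1}.$$
Letting $\kappa\to\infty$ and then $\eta\downarrow0$ gives $\liminf\Gamma_m(\kappa)/\log\kappa\ge1/(8\pi m)$.

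*Upper bound for $m=1$.* Put $b_-=\eta^2/\sqrt\kappa$, $b_+=\eta^{-2}$ and $\delta=(1-2\eta)/\log(b_+/b_-)$. For large $\kappa$ we have $2\delta<\eta$. Define
$$\chi(s)=\eta+\delta\int_{b_-}^{b_+}\frac s{s+b}\frac{db}b=\eta+\delta\log\frac{1+s/b_-}{1+s/b_+}.$$
With $s=(z-1)/(z+1)$, expand $\chi(s)^2/s^2=\sum_{i\ge0}c_iz^{-i}$ in $|z|>1$. The $c_i$ are real, and $0<c_0=\chi(1)^2\le1-\eta$. Use the time-invariant tuner
$$\nu_k=\theta_0-\sum_{i<k}c_{k-i}g_i,\qquad g_k=\nabla\bar f_k(\nu_k),\qquad \theta_{k+1}=\nu_k-c_0g_k.$$

For $\lambda\in[1/\kappa,1)$ let $x_k=P_{k+1,0}(\lambda)$ and $\omega^2=\lambda/(1-c_0\lambda)\in[\lambda,1/\eta]$. In the scalar problem with $\tau=0$ and $\tilde\theta_0=1$, we have $g_k=\omega^2x_k$ and $x_k=1-\sum_{i\le k}c_{k-i}g_i$. Hence
$$\sum_kx_kz^{-k}=\frac{1+s}2\,W(s),\qquad W=\frac s{s^2+\omega^2\chi^2}=\frac12\Big(\frac1{s-i\omega\chi}+\frac1{s+i\omega\chi}\Big).$$
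We have $\chi(0)=\eta$, and $\operatorname{Re}(\chi(s)/s)>0$ for $\operatorname{Re}s\ge0$, $s\ne0$. So the denominators do not vanish on the closed right half-plane. As $\chi$ is bounded there, the generating function is bounded and analytic in $|z|>1$. Parseval's identity, with $z=e^{i\varphi}$ and $\xi=\tan(\varphi/2)$, gives
$$\sum_kx_k^2=\frac1{4\pi}\int_{\mathbb R}|W(i\xi)|^2\,d\xi.$$

Write $\chi(i\xi)=u+iv$. Then
$$\eta\le u\le1,\qquad 0\le\xi u'\le\delta,\qquad v=\delta\big(\arctan(\xi/b_-)-\arctan(\xi/b_+)\big),$$
and $|i\xi-i\omega\chi|^2=(\xi-\omega u)^2+\omega^2v^2$. On $I=[\eta\omega/2,2\omega]$ we have $b_-/\xi\le2\eta$ and $\xi/b_+\le2\eta$, so $v\ge\delta(\pi/2-4\eta)$. On $I$ we also have $(\xi-\omega u)'\ge1-2\delta/\eta$. Therefore
$$\int_I\frac{d\xi}{|i\xi-i\omega\chi|^2}\le\frac2{\omega\delta(1-8\eta/\pi)(1-2\delta/\eta)}.$$
To the left of $I$ we have $|\xi-\omega u|\ge\eta\omega-\xi$, and to the right we have $|\xi-\omega u|\ge\xi-\omega$. The integral off $I$ is thus at most $3/(\eta\omega)$.

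The second term of $W$ obeys the same bounds with $-I$ in place of $I$. These two intervals are disjoint, so the triangle inequality gives
$$\omega\int|W|^2d\xi\le\bigg(\frac1{\sqrt{\delta(1-8\eta/\pi)(1-2\delta/\eta)}}+\sqrt{\frac3\eta}\bigg)^2.$$
Thus, as $\kappa\to\infty$ and uniformly in $\lambda$,
$$\sqrt\lambda\sum_kx_k^2\le\frac{(1+o(1))\log\kappa}{8\pi(1-2\eta)(1-8\eta/\pi)}.$$
The remaining term $P_{00}^2=1$ adds at most $1$ to $\Gamma$. Since $\eta$ is arbitrary, the upper bound follows.

*Upper bound for general $m$.* Perform $m$ iterations of this tuner at each step, and report the mean of the $m$ new estimates. By convexity, $\sum_{t\ge1}P_{t0}^2\le\frac1m\sum_kx_k^2$. ∎

### C.6 Verification of Remark 3

Suppose $\tau$ is known, and let $\lambda=\sin^2(\varphi/2)$. The polynomials
$$Q_t(\lambda)=\frac{\sin((2t+1)\varphi/2)}{(2t+1)\sin(\varphi/2)}\tag{17}$$
have degree $t$ and satisfy $Q_t(0)=1$. They can therefore be realized as affine combinations of gradient descent iterates started at $\tau$. Since $|Q_t|\le\min\{1,1/((2t+1)\sqrt\lambda)\}$, we get $\sum_tQ_t^2=\mathcal O(1/\sqrt\lambda)$.

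Suppose instead that $b=\sqrt{\lambda_{\min}(H)}$ is known. Run lines 3–6 of Algorithm 1 with a single filter, of rate $b$ and weight $1/2$. The continuous solution in Appendix C.1 satisfies $\ddot x+b\dot x+\omega^2x/2=0$, with $x(0)=1$ and $\dot x(0)=0$. By (10) and Jensen's inequality,
$$\sum_{t\ge1}x_t^2\le\int_0^\infty x(r)^2\,dr=\frac1{2b}+\frac b{\omega^2}\le\frac3{2b}.$$

Finally, in Algorithm 1 divide the weight $1/4$ equally among the filters with $2^j\le\sqrt\kappa$. Summing the squares of the bounds in (14) gives (6) with $\Gamma=\mathcal O(\log\kappa)$.

## D Details of the example in the main paper

**Proof of Theorem 6.** With $\lambda=\sin^2(\varphi/2)$, the functions $1,\sqrt2\cos\varphi,\sqrt2\cos2\varphi,\dots$ are orthonormal polynomials in $L^2(\mu)$. The matrix $H_\circ$ is the compression of multiplication by $\lambda$ to the first $mn$ of them. Hence $0\prec H_\circ\prec I$. If $\mathbf e$ is the first coordinate vector, then
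$$\|Q(H_\circ)\mathbf e\|^2=\int Q^2\,d\mu\qquad\text{whenever }\deg Q<mn.$$

*Lower bound.* Run any span method on the problem, and record coefficients that express its queries and estimates in the form (1). These numbers define a linear tuner. Block $\tau$ of the recorded run is the response of that tuner to a single switch at time $\tau$ with Hessian $H_\circ$. Therefore
$$\operatorname{dist}(\theta_k,\arg\min L_k)^2=\sum_{\tau\le k}\|P_{k\tau}(H_\circ)\mathbf e\|^2=\sum_{\tau\le k}\int P_{k\tau}^2\,d\mu.\tag{18}$$
The average over $k$ is the left side of (15). Taking $r=\lceil n/\log n\rceil$ gives the lower bound.

*Upper bound.* Cauchy–Schwarz on Fourier coefficients gives, for every polynomial $Q$,
$$\max_{[0,1]}Q^2\le(2\deg Q+1)\int Q^2\,d\mu.\tag{19}$$
Use the time-invariant tuner of Theorem 5 with $\kappa=n^2\log n$. By (7) and (19), for each $t<n$ the interval $[0,1/\kappa]$ carries at most a fraction $2mn/\sqrt\kappa=o(1)$ of $\int P_{t0}^2\,d\mu$. So (18) is at most
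$$(1+o(1))\,\frac{\log\kappa}{8\pi m}\int_{1/\kappa}^1\frac{d\mu}{\sqrt\lambda}\le(1+o(1))\,\frac{\log^2n}{2\pi^2m}.$$

*Separate coefficients for each block.* By (19) at $\lambda=0$, a block of age $t$ has squared error at least $1/(2mt+1)$. The polynomial $Q_{mt}$ in (17) attains this value. The infimum is therefore
$$\frac1n\sum_{k<n}\sum_{t\le k}\frac1{2mt+1}=(1+o(1))\,\frac{\log n}{2m}.\qquad∎$$
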